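# Dynamical TAP equations for every initial condition of a spherical spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the dynamical Thouless–Anderson–Palmer (TAP) equations proposed by Biroli for the Langevin dynamics of any finite mixture of Gaussian spherical $p$-spin models. Outside one exponentially unlikely set of couplings, they hold simultaneously for all initial conditions and all fields that are bounded together with two time derivatives. Both may depend on the couplings. The error at time $t$ is at most $e^{\kappa(1+t)}N^{-1/2}$, so it vanishes up to a small multiple of $\log N$. The power $N^{-1/2}$ is optimal when an interaction of order $p\ge3$ is present. On bounded time intervals the equations determine the thermal law of a typical spin, which is asymptotically Gaussian. In a constant field, at any positive temperature and outside a set of times of bounded total length, the system probably lies in an approximate solution of the static TAP equations obeying Plefka's condition.

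---

The dynamics of a mean field glass is usually described by site-averaged correlation and response functions [1,2]. Their equations depend on how the system was prepared, and they do not locate it in the free energy landscape of a given sample. In thermodynamics this location is given by the TAP equations for the local magnetisations [3,4].

Biroli [5] proposed a dynamical counterpart for the pure spherical model. It is a closed system for the magnetisations, the correlation and the response, at fixed couplings and fixed initial condition. He obtained it by truncating a formal expansion of Plefka's type [6], and asserted that the initial condition may be correlated with the couplings. He then recovered the static equations at long times, for particular initial conditions and under an Ansatz on the solution. Bravi, Sollich and Opper [7] later extended the formal expansion to general Langevin equations.

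The closest rigorous results concern averaged quantities on bounded time intervals. Ben Arous, Dembo and Guionnet [8] proved the correlation and response equations for a start independent of the disorder, with a soft spherical constraint. Dembo and Subag treated a random start on a band around a critical point [9], and a Gibbs start in a replica symmetric or generic strictly one-step phase [10]. Each preparation requires its own conditioning of the disorder. For an arbitrary start, Ben Arous, Gheissari and Jagannath [11] obtained differential inequalities for the energy and its gradient, and Sellke [12] obtained bounds on the energy reached. We know of no earlier proof of Biroli's equation for the magnetisations with $p\geq 3$, even for a start independent of the couplings.

Here we prove that one closed system describes all initial conditions at once, with an optimal rate in $N$. The difficulty is that there are exponentially many macroscopically different initial conditions. Ordinary concentration, with probabilities $e^{-c\epsilon^2N}$, cannot control them all. We show that for *connected* thermal averages Gaussian integration by parts holds sample by sample, with much smaller failure probability. This is a dynamical version of an idea of Subag [13], who used many real replicas to make the static TAP correction concentrate uniformly. Uniformity also allows us to restart the equations from the configuration reached at any time, however large. This replaces the long-time Ansatz.

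Section I defines the model and its TAP free energy. Section II states and proves the dynamical equations. Section III treats long times, and Section IV concludes. Routine estimates are collected in two appendices.

## I. Static TAP approach

We write the spins as $\sigma_i=\sqrt N x^i$, with $x$ on the unit sphere $\mathbb S\subset\mathbb R^N$. Fix $\xi(q)=\sum_{p=2}^{p_0}\gamma_p^2q^p$ and put

$$\mathcal G=\bigoplus_{p=2}^{p_0}(\mathbb R^N)^{\otimes p},\qquad \Phi(x)=(\gamma_px^{\otimes p})_p,\qquad H(x)=H_J(x)=J\cdot\Phi(x).$$

The coordinates $J_\alpha$ of $J\in\mathcal G$ are independent centred Gaussians of variance $1/N$. Terms with repeated indices are kept, so that

$$\sum_\alpha\Phi_\alpha(x)\Phi_\alpha(y)=\xi(x\cdot y).\tag{1}$$

The Gibbs weight in a field $h$ is $e^{N(H(x)+h\cdot x)}$. The temperature is thus absorbed in $\xi$ and $h$, and the case studied in [5] corresponds to $\xi(q)=\beta^2q^p/2$.

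For $q=|m|^2<1$, the TAP free energy per spin [4], multiplied by $-\beta$, is

$$F(m)=H(m)+h\cdot m+\tfrac12\log(1-q)+\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big].$$

The static TAP equations express the vanishing of

$$\nabla F(m)=\nabla H(m)+h-\Big[\frac1{1-q}+(1-q)\xi''(q)\Big]m.\tag{2}$$

Plefka's condition is $(1-q)^2\xi''(q)\le1$.

## II. Dynamical TAP approach

### A. Formalism

Fix $L\ge1$. Let $\mathcal H_L$ be the set of $C^2$ fields $h:[0,\infty)\to\mathbb R^N$ with $|h_t|,|\dot h_t|,|\ddot h_t|\le L$. Put

$$\Pi_x=\mathbf 1-xx^{\mathsf T},\qquad \Lambda_t(x)=1+x\cdot(\nabla H(x)+h_t),\qquad f_t(x)=\nabla H(x)+h_t-\Lambda_t(x)x.$$

The Langevin dynamics on $\mathbb S$ is the Itô equation

$$dx_t=\big(f_t(x_t)+x_t/N\big)\,dt+\sqrt{2/N}\;\Pi_{x_t}dB_t.\tag{3}$$

Brackets $\langle\cdot\rangle$ denote the average over the Brownian motion $B$ alone, with $J$, $x_0$ and $h$ fixed. Define

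$$m_t=\langle x_t\rangle,\quad C(t,s)=\langle x_t\cdot x_s\rangle,\quad Q(t,s)=m_t\cdot m_s,\quad \Gamma=C-Q,\quad\lambda(t)=\langle\Lambda_t(x_t)\rangle.$$

Let $X(t,s)=\partial x_t/\partial x_s$ be the Jacobian of (3). A variation of the field produces $\delta m_t=\int_0^t\langle X(t,s)\Pi_{x_s}\rangle\,\delta h_s\,ds$. With $\operatorname{tr}_N=N^{-1}\operatorname{tr}$, the response function is therefore

$$R(t,s)=\operatorname{tr}_N\langle X(t,s)\Pi_{x_s}\rangle.$$

### B. Dynamical TAP equations

Set $\Sigma(t,r)=\xi''(C(t,r))R(t,r)$ and

$$M_t=\int_0^t\big[\xi''(C(t,r))-\xi''(Q(t,r))\big]R(t,r)\,m_r\,dr,$$

$$I(t,s)=\int_0^t\Sigma(t,r)\Gamma(r,s)\,dr+\int_0^s\big[\xi'(C(t,r))-\xi'(Q(t,r))\big]R(s,r)\,dr.\tag{4}$$

For $0\le s\le t$ the dynamical TAP equations are

$$\dot m_t=-\lambda(t)m_t+h_t+\nabla H(m_t)+M_t,\tag{5}$$

$$\partial_t\Gamma(t,s)=-\lambda(t)\Gamma(t,s)+I(t,s),\tag{6}$$

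$$\partial_tR(t,s)=-\lambda(t)R(t,s)+\int_s^t\Sigma(t,r)R(r,s)\,dr,\tag{7}$$

$$\lambda(t)=1+m_t\cdot\big(h_t+\nabla H(m_t)+M_t\big)+I(t,t).\tag{8}$$

By (5), the last equation can be written $\lambda(1-q)=1+\dot q/2+I(t,t)$ with $q(t)=Q(t,t)$. For a pure model these are the equations of [5].

**Theorem 1.** *There is $\kappa=\kappa(\xi,L)$ and, for every $N\ge2$, a set $\Omega_N$ of couplings of probability at least $1-e^{-LN}$ with the following property. For all $J\in\Omega_N$, all $x_0\in\mathbb S$, all $h\in\mathcal H_L$ and all $0\le s\le t$, the two sides of each of (5)–(8) differ by at most*

$$e^{\kappa(1+t)}N^{-1/2}.$$

*If $\gamma_p\ne0$ for some $p\ge3$, the power of $N$ is optimal. Namely, there is $c>0$ such that for large $N$, with probability at least $1-e^{-cN}$, some $x_0$ gives an error of at least $cN^{-1/2}$ in (7) at $s=t=0$.*

The error in (5) is measured in Euclidean norm. In the variables $\sigma_i$ this is the root mean square over sites.

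On bounded time intervals the equations determine the dynamics, including the fluctuations of individual spins.

**Theorem 2.** *For every $T\geq1$ there are $\kappa_T$ and $N_T$, depending only on $\xi,L,T$, such that the following holds for $N\ge N_T$, $J\in\Omega_N$, $x_0\in\mathbb S$ and $h\in\mathcal H_L$.*

*(a) The exact system (5)–(8), with $\Gamma$ symmetric, $m_0=x_0$ and $C(s,s)=R(s,s)=1$, has a unique continuous solution on $[0,T]$. It is uniformly within $\kappa_TN^{-1/2}$ of the true $(m,\Gamma,R,\lambda)$.*

*(b) For any times $t_1,\dots,t_k\le T$ and real numbers $a_j$ with $\sum_j|a_j|\le T$,*

$$\frac1N\sum_{i=1}^N\Big|\Big\langle e^{\mathrm i\sum_ja_j(\sigma_i(t_j)-\langle\sigma_i(t_j)\rangle)}\Big\rangle-e^{-\frac12\sum_{j,l}a_ja_l\Gamma(t_j,t_l)}\Big|\le\kappa_TN^{-1/2}.$$

**Conventions for the proofs.** Times lie in $[0,T]$, with $T\ge1$ an integer. The letter $\kappa$ denotes a constant depending only on $\xi$ and $L$, and $K$ denotes a bound of the form $e^{\kappa T}$. Both may change from line to line. We write $a\approx b$ if $|a-b|\le KN^{-1/2}$.

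Besides the Euclidean norm $|J|$ we use

$$\|J\|=\max_p\ \sup_{|v_1|=\dots=|v_p|=1}J_p\cdot(v_1\otimes\dots\otimes v_p)\le|J|.$$

Restricting each $v_i$ to a $1/(2p)$-net loses at most a factor two. A union bound then gives $L_1=L_1(\xi,L)$ with $\mathbb P(\|J\|>L_1)\le\frac12e^{-LN}$.

The parameter $\theta=(x_0,h)$ ranges over the convex set $\Theta$ of pairs with $|x_0|\le1$ and $h\in\mathcal H_L$ restricted to $[0,T]$. Its norm is $|\theta|=|x_0|+\sup_{t\le T}|h_t|$.

### C. Integration by parts at fixed disorder

For a $C^1$ vector field $V:\mathcal G\to\mathcal G$ put

$$\delta V=J\cdot V-\frac1N\operatorname{div}V,\qquad [V]=\sup_{\|J\|\le L_1+2}\Big(\sqrt N\,|V|+\sqrt N\,\|DV\|_{\rm op}+\|DV\|_{\rm HS}\Big).$$

Gaussian integration by parts says that $\delta V$ has mean zero. We bound it for individual samples by a change of variables. This is a classical device for Gaussian divergences [14].

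**Lemma 1.** *For $\ell>0$,*

$$\mathbb P\big(\|J\|\le L_1,\ |\delta V|>6\ell\,[V]N^{-1/2}\big)\le2e^{-N(\ell-1)}.$$

*Proof.* We may assume $0<[V]<\infty$. The function $J\mapsto\|J\|$ is 1-Lipschitz. By mollification there is a smooth $\zeta:\mathcal G\to[0,1]$ with $|\nabla\zeta|\le1$, equal to one near $\{\|J\|\le L_1\}$ and supported in $\{\|J\|<L_1+2\}$. Then $[\zeta V]\le3[V]$. Hence $W=\sqrt N\zeta V/(6[V])$ satisfies everywhere

$$|W|\le\tfrac12,\qquad\|DW\|_{\rm op}\le\tfrac12,\qquad\|DW\|_{\rm HS}^2\le N/4.$$

The map $J\mapsto J-W(J)$ is a diffeomorphism, so

$$1=\mathbb E\Big[\det(\mathbf 1-DW)\,e^{NJ\cdot W-N|W|^2/2}\Big].$$

If $\|A\|_{\rm op}\le\frac12$, then $|\operatorname{tr}A^k|\le2^{2-k}\|A\|_{\rm HS}^2$ for $k\ge2$. Summing the logarithmic series gives $\log\det(\mathbf 1-A)\ge-\operatorname{tr}A-\|A\|^2_{\rm HS}$. Thus $\mathbb Ee^{N\delta W}\le e^{3N/8}$. Apply Markov's inequality to $W$ and to $-W$. ∎

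**Lemma 2.** *Suppose $[V_\theta]\le K_0$ and $[V_\theta-V_{\theta'}]\le K_0|\theta-\theta'|$ on $\Theta$. Then for $\ell\ge1$,*

$$\mathbb P\Big(\|J\|\le L_1,\ \sup_{\theta\in\Theta}|\delta V_\theta|>\kappa K_0(T+\ell)N^{-1/2}\Big)\le e^{-\ell N}.$$

*Proof.* By Appendix A, $\Theta$ has $4^{-k}$-nets $\Theta_k$ with $\log|\Theta_k|\le\kappa NT2^k$. Put $\ell_k=\kappa'(T+\ell)2^k$. Apply Lemma 1 with $\ell_0$ to each $V_\theta$, $\theta\in\Theta_0$. For $k\geq1$, apply it with $\ell_k$ to each $V_\theta-V_{\theta'}$ with $\theta\in\Theta_k$, $\theta'\in\Theta_{k-1}$ and $|\theta-\theta'|\le5\cdot4^{-k}$.

For $\kappa'$ large, the failure probabilities sum to at most $e^{-\ell N}$. The function $\theta\mapsto\delta V_\theta$ is continuous. Summing along successive approximations of $\theta$ therefore bounds it by $30K_0N^{-1/2}\sum_k4^{-k}\ell_k$. ∎

### D. Thermal fluctuations

It is convenient to compare (3) with a process having additive noise. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,4]$ and to zero on $[9,\infty)$. Put $\pi(x)=\chi(|x|^2)x$ and $b_t=f_t\circ\pi$. With $w=\sqrt{2/N}\,B$, define

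$$y_t=x_0+\int_0^tb_r(y_r)\,dr+w_t,\qquad z_t=\pi(y_t),\qquad\bar z_t=\langle z_t\rangle.\tag{9}$$

Let $U$ solve $\partial_tU(t,s)=Db_t(y_t)U(t,s)$ with $U(s,s)=\mathbf 1$, and put $Z(t,s)=D\pi(y_t)U(t,s)$. The following estimates are proved in Appendix B.

**Lemma 3.** *Let $\|J\|\le L_1+2$ and $\theta\in\Theta$.*

*(a) The functions $z_t$, $U(t,s)$, $Z(t,s)$ are bounded by $K$. So are their first two derivatives in $(J,\theta,w)$, and those of $y_t$, as multilinear maps. Here $J$ carries the Euclidean norm, $w$ the supremum norm, and matrices the operator norm.*

*(b) If $|x_0|=1$, then $\langle|x_t-z_t|^2\rangle+N^{-1}\langle\|X(t,s)-Z(t,s)\|_{\rm HS}^2\rangle\le K/N$.*

If a real functional $g(w)$ is $K$-Lipschitz in the supremum norm, the Gaussian Poincaré inequality gives

$$\langle g^2\rangle-\langle g\rangle^2\le2TK^2/N.\tag{10}$$

Fix $s\le t$, a unit vector $v$, and a diagonal matrix $E$ with entries $\pm1$. Theorem 1 needs only $E=\mathbf 1$; general $E$ serves for Theorem 2(b). Consider three vector fields on $\mathcal G$:

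$$\begin{aligned}V^1_\alpha&=v\cdot\big(\langle\nabla\Phi_\alpha(z_t)\rangle-\nabla\Phi_\alpha(\bar z_t)\big),\\ V^2_\alpha&=\big\langle\nabla\Phi_\alpha(z_t)\cdot E(z_s-\bar z_s)\big\rangle,\\ V^3_\alpha&=\big\langle\operatorname{tr}_N\big(\nabla^2\Phi_\alpha(z_t)Z(t,s)E\big)\big\rangle.\end{aligned}$$

**Lemma 4.** *Each of these fields satisfies the hypotheses of Lemma 2 with $K_0=K$.*

*Proof.* Let $a(w)\in\mathbb R^N$ be $K$-Lipschitz, and let $Y$ be a square integrable random tensor. Then

$$\big|\langle(a-\langle a\rangle)\otimes Y\rangle\big|\le KN^{-1/2}\langle|Y|^2\rangle^{1/2}.\tag{11}$$

For scalar $Y$, test against a unit vector and use Cauchy–Schwarz and (10). In general, square this bound and sum over the coordinates of $Y$.

For random vectors $a_1,\dots,a_p$ put

$$\mathcal C(a_1,\dots,a_p)=\langle a_1\otimes\dots\otimes a_p\rangle-\langle a_1\rangle\otimes\dots\otimes\langle a_p\rangle.$$

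Suppose that all the $a_i$ with $i\ne j$ are bounded by $K$ and $K$-Lipschitz in $w$. Replace them by their means one at a time. Each replacement costs a term of the form (11), up to the order of the factors. Hence

$$|\mathcal C(a_1,\dots,a_p)|\le KN^{-1/2}\langle|a_j|^2\rangle^{1/2}.\tag{12}$$

The $p$-th block of $V^1$ or $V^2$ is $\gamma_p$ times a sum of $p$ tensors $\mathcal C$. In each, one argument is $v$ or $E(z_s-\bar z_s)$, and the others are $z_t$. So $|V|\le KN^{-1/2}$.

A derivative in $J$ along $u$ replaces one argument $a_j$ by $D_Ja_j[u]$. Using (12) with this $j$ gives $\|DV\|_{\rm op}\le KN^{-1/2}$. The map $D_Ja_j:\mathcal G\to\mathbb R^N$ has norm at most $K$ and rank at most $N$. Therefore

$$\sum_\alpha|\partial_{J_\alpha}a_j|^2\le KN.\tag{13}$$

Squaring (12) and summing over $\alpha$ gives $\|DV\|_{\rm HS}\le K$.

The $p$-th block of $V^3$ is $\gamma_p$ times a sum of $p(p-1)$ permutations of

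$$N^{-1}\big\langle Z(t,s)E\otimes z_t^{\otimes(p-2)}\big\rangle.$$

By Lemma 3(a), $\|Z\|_{\rm HS}\le K\sqrt N$ and $\|D_JZ[u]\|_{\rm HS}\le K\sqrt N|u|$. Applying (13) to each column gives $\sum_\alpha\|\partial_{J_\alpha}Z\|_{\rm HS}^2\le KN^2$. Together with (13) for $z_t$, these bounds give $[V^3]\le K$.

Finally, differentiate in $\theta$ along a unit direction. This gives a bounded number of terms of the same forms, with one factor replaced by its $\theta$-derivative. By Lemma 3(a), the new factor and its first derivatives in $J$ and $w$ are bounded by $K$. Nothing else was used above, so $[\partial_\theta V]\le K$. Integrating along segments in $\Theta$ gives the Lipschitz bound. ∎

### E. The reaction terms

We now compute the divergences of the three fields. This computation is deterministic and holds whenever $\|J\|\le L_1$ and $|x_0|=1$.

For bounded vectors $x,y,a$ and matrices $A,A'$ of operator norm at most $K$, differentiation of (1) gives

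$$\frac1N\sum_\alpha\nabla\Phi_\alpha(x)\cdot A\nabla\Phi_\alpha(y)=\xi'(x\cdot y)\operatorname{tr}_NA+O(K/N),\tag{14}$$

$$\frac1N\sum_\alpha a\cdot\nabla^2\Phi_\alpha(x)A\nabla\Phi_\alpha(y)=\xi''(x\cdot y)(a\cdot y)\operatorname{tr}_NA+O(K/N),\tag{15}$$

$$\frac1N\sum_\alpha\operatorname{tr}_N\big(\nabla^2\Phi_\alpha(x)A\nabla^2\Phi_\alpha(y)A'\big)=\xi''(x\cdot y)\operatorname{tr}_NA\,\operatorname{tr}_NA'+O(K/N).\tag{16}$$

Indeed, the sum in (14) equals $\xi'\operatorname{tr}A+\xi''\,y\cdot Ax$, and the sum in (15) is its derivative in $x$ along $a$. For (16), the tensor $\partial_{x_i}\partial_{x_j}\partial_{y_k}\partial_{y_l}\xi(x\cdot y)$ equals $\xi''(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl})$ plus terms with at most one Kronecker symbol. On contraction with $A_{jk}A'_{li}$, only the first term produces two traces. The others are $O(KN)$.

We also need a factorisation rule. Let a prime on a process denote a copy driven by an independent noise. Consider:

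- scalar products of two vectors among $v,z_r,z'_r,\bar z_r$, at arbitrary times and possibly with $E$ inserted;
- the traces $\operatorname{tr}_NZ$ and $\operatorname{tr}_N(ZE)$;
- the multiplier $\Lambda_t(z_t)$.

Each is bounded by $K$ and has variance at most $K/N$ by (10). By Lemma 3(b), each is within $KN^{-1/2}$ in $L^2$ of its counterpart for (3). In the thermal average of a polynomial in these quantities, we may therefore replace each one by the mean of its counterpart, with error $KN^{-1/2}$. Inserting a factor $\Pi_{z_r}$ in a normalised trace changes it by $O(K/N)$.

Define

$$\Gamma_E(t,s)=\langle(x_t-m_t)\cdot E(x_s-m_s)\rangle,\qquad R_E(t,s)=\operatorname{tr}_N\langle X(t,s)\Pi_{x_s}E\rangle.$$

Let $I_E$ be (4) with $\Gamma(r,s)$ replaced by $\Gamma_E(r,s)$ and $R(s,r)$ by $R_E(s,r)$.

**Lemma 5.**

$$\frac{\operatorname{div}V^1}N\approx v\cdot M_t,\qquad\frac{\operatorname{div}V^2}N\approx I_E(t,s),\qquad\frac{\operatorname{div}V^3}N\approx\int_s^t\Sigma(t,r)R_E(r,s)\,dr.$$

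*Proof.* Differentiating (9) gives

$$\partial_{J_\alpha}z_t=\int_0^tZ(t,r)\Pi_{z_r}\nabla\Phi_\alpha(z_r)\,dr.$$

By (15),

$$\frac{\operatorname{div}V^1}N\approx\int_0^t\Big\langle\big[\xi''(z_t\cdot z_r)-\xi''(\bar z_t\cdot z_r)\big](v\cdot z_r)\operatorname{tr}_NZ(t,r)\Big\rangle dr.$$

In $V^2$ the derivative acts on $z_t$, on $z_s$, or on $\bar z_s=\langle z'_s\rangle$. By (14) and (15),

$$\begin{aligned}\frac{\operatorname{div}V^2}N\approx{}&\int_0^t\big\langle\xi''(z_t\cdot z_r)\;z_r\cdot E(z_s-\bar z_s)\;\operatorname{tr}_NZ(t,r)\big\rangle\,dr\\&+\int_0^s\big\langle\xi'(z_t\cdot z_r)\operatorname{tr}_N(EZ(s,r))-\xi'(z_t\cdot z'_r)\operatorname{tr}_N(EZ'(s,r))\big\rangle\,dr.\end{aligned}$$

Factorisation gives the first two claims.

For the third, put $\eta_r=D_Jy_r[u]$. Variation of constants gives

$$\begin{aligned}D_JZ(t,s)[u]={}&D^2\pi(y_t)[\eta_t]\,U(t,s)+\int_s^tZ(t,r)\,D^2b_r(y_r)[\eta_r]\,U(r,s)\,dr\\&+\int_s^tZ(t,r)\Big\{\nabla^2H_u-(z_r\cdot\nabla H_u)\mathbf 1-z_r\big(\nabla H_u+\nabla^2H_u\,z_r\big)^{\mathsf T}\Big\}Z(r,s)\,dr,\end{aligned}$$

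where the derivatives of $H_u$ are evaluated at $z_r$.

Except for the first term in braces, every term depends on $u$ through a single vector of $\mathbb R^N$, namely $\eta_t$, $\eta_r$, $\nabla H_u$ or $\nabla^2H_u\,z_r$. The same holds when the derivative acts on $\nabla^2\Phi_\alpha(z_t)$ in $V^3$. For fixed noise and $r$, each such term contributes to $DV^3$ an operator of rank at most $N$. Its norm is at most $KN^{-1/2}$, as in Lemma 4. Its trace divided by $N$ is therefore at most $KN^{-1/2}$.

The remaining term is evaluated by (16):

$$\frac{\operatorname{div}V^3}N\approx\int_s^t\big\langle\xi''(z_t\cdot z_r)\operatorname{tr}_NZ(t,r)\,\operatorname{tr}_N(Z(r,s)E)\big\rangle\,dr.$$

Factorisation completes the proof. ∎

*Proof of Theorem 1.* Let $s\le t$ run over the multiples of $1/N$ in $[0,T]$, let $v$ run over a $\frac12$-net of $\mathbb S$, and let $E$ run over all sign matrices. This gives at most $3(NT+1)^210^N$ families of fields. Apply Lemma 2 to each, with $\ell=\kappa T$ and $\kappa$ large. The failure probabilities, summed also over all integers $T\ge1$, total at most $\frac12e^{-LN}$. Let $\Omega_N$ be the event that $\|J\|\le L_1$ and no failure occurs.

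On $\Omega_N$ we have $J\cdot V^k\approx N^{-1}\operatorname{div}V^k$ for every $\theta$. Lemmas 5 and 3(b) then give

$$\begin{aligned}\langle\nabla H(x_t)\rangle&\approx\nabla H(m_t)+M_t,\\ \langle\nabla H(x_t)\cdot E(x_s-m_s)\rangle&\approx I_E(t,s),\\ \big\langle\operatorname{tr}_N\big(\nabla^2H(x_t)X(t,s)\Pi_{x_s}E\big)\big\rangle&\approx\int_s^t\Sigma(t,r)R_E(r,s)\,dr.\end{aligned}\tag{17}$$

Moving the times by $1/N$ changes $z$, and $Z$ in operator norm, by at most $KN^{-1/2}$ in $L^2$. By Lemma 3(b), (17) therefore holds for all $s\le t\le T$.

Itô's formula gives the exact identities

$$\begin{aligned}\dot m_t&=\langle f_t(x_t)+x_t/N\rangle,\\ \partial_t\Gamma_E(t,s)&=\big\langle(f_t(x_t)+x_t/N)\cdot E(x_s-m_s)\big\rangle,\\ \partial_tR_E(t,s)&=\big\langle\operatorname{tr}_N\big((Df_t(x_t)+\mathbf 1/N)X(t,s)\Pi_{x_s}E\big)\big\rangle.\end{aligned}$$

Here $Df_t=\nabla^2H-\Lambda_t\mathbf 1-x\nabla\Lambda_t^{\mathsf T}$. The rank one term is negligible in the normalised trace, and $\Lambda_t(x_t)$ is within $KN^{-1/2}$ of $\lambda(t)$ in $L^2$. Substituting (17) gives (5) with error $KN^{-1/2}$, and also

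$$\partial_t\Gamma_E\approx-\lambda(t)\Gamma_E+I_E,\qquad\partial_tR_E\approx-\lambda(t)R_E+\int_s^t\Sigma(t,r)R_E(r,s)\,dr.\tag{18}$$

For $E=\mathbf 1$ these are (6) and (7). Equation (8) follows from (17) and the identity

$$\lambda(t)=1+m_t\cdot(h_t+\langle\nabla H(x_t)\rangle)+\langle\nabla H(x_t)\cdot(x_t-m_t)\rangle.$$

Taking $T=\lfloor t\rfloor+1$ proves the upper bound.

For optimality, the exact identity for $\partial_tR$ shows that, when $\|J\|\le L_1$, the error in (7) at $s=t=0$ is $N^{-1}\Delta H(x_0)+O(1/N)$. Here $\Delta$ is the Euclidean Laplacian. By (1), the Gaussian process $\Delta H$ on $\mathbb S$ has covariance $2\xi''(x\cdot y)+O(1/N)$.

Choose exponentially many unit vectors with pairwise overlaps in $[-\frac12,\frac12]$. Since $\xi''(1)>\xi''(\frac12)$, Sudakov's inequality bounds the expected maximum of $\Delta H$ below by a positive multiple of $\sqrt N$. The variances are bounded. By Gaussian concentration, the maximum exceeds half this bound except with exponentially small probability. ∎

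### F. Solution of the equations and law of a spin

*Proof of Theorem 2.* (a) Eliminate $\lambda$ by (8) and integrate (5)–(7) in $t$. In the boundary value $\Gamma(s,s)=1-|m_s|^2=-2\int_0^sm_r\cdot\dot m_r\,dr$, substitute the right side of (5) for $\dot m_r$. The system becomes an equivalent fixed point equation $Y=\Psi(Y)$ for $Y=(m,\Gamma,R)$.

Let $\|\cdot\|_t$ be the supremum norm over time arguments at most $t$, and let $Y^*$ be the true triple. Theorem 1 gives $\|\Psi(Y^*)-Y^*\|_T\le KN^{-1/2}$. All the integrands are polynomial, and the derivatives of $H$ are bounded on bounded sets independently of $N$. On the unit ball around $Y^*$ we therefore have

$$\|\Psi(Y)-\Psi(Y')\|_t\le K\int_0^t\|Y-Y'\|_r\,dr.$$

Successive Picard iterates started from $Y^*$ differ by at most $KN^{-1/2}(KT)^n/n!$. For large $N$ they remain in the ball and converge to a solution within $Ke^{KT}N^{-1/2}$ of $Y^*$. Equation (8) gives the bound for $\lambda$. The same integral inequality holds on any bounded set with another constant, and Gronwall's lemma gives uniqueness.

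(b) The boundary values in (18) satisfy $R_E(s,s)\approx\operatorname{tr}_NE$ and $\Gamma_E(0,0)=0$. Itô's formula and (17) also give

$$\frac d{dt}\Gamma_E(t,t)\approx2\operatorname{tr}_NE-2\lambda(t)\Gamma_E(t,t)+2I_E(t,t).$$

Thus $\Gamma_E-(\operatorname{tr}_NE)\Gamma$ and $R_E-(\operatorname{tr}_NE)R$ solve a homogeneous linear Volterra system up to errors $KN^{-1/2}$. By Gronwall's lemma they are at most $\kappa_TN^{-1/2}$. Optimising over the signs in $E$ gives

$$\frac1N\sum_i\big|\operatorname{Cov}(\sigma_i(t),\sigma_i(s))-\Gamma(t,s)\big|\le\kappa_TN^{-1/2}.\tag{19}$$

By Lemma 3(b) and Cauchy–Schwarz, we may replace $\sigma_i$ by $\sqrt Nz^i$ both in (19) and in the claim.

Put $G_i=\sqrt N\sum_ja_j(z^i_{t_j}-\bar z^i_{t_j})$. The Clark–Ocone formula gives $G_i=\int_0^T\phi_r\cdot dB_r$, with

$$\phi_r=\sqrt2\sum_{j:\,t_j\ge r}a_j\big\langle Z(t_j,r)^{\mathsf T}e_i\,\big|\,B_{[0,r]}\big\rangle.$$

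Conditioning integrates out independent increments, so $\phi_r$ is bounded by $K$ and $K$-Lipschitz in $w$. The same is true of $Y_i=\int_0^T|\phi_r|^2dr$, whose mean is $\langle G_i^2\rangle$. The bounded exponential martingale gives $\langle e^{\mathrm iG_i+Y_i/2}\rangle=1$. Applying (10) to $Y_i$, we obtain

$$\big|\langle e^{\mathrm iG_i}\rangle-e^{-\langle G_i^2\rangle/2}\big|\le\kappa_TN^{-1/2}.$$

Averaging over $i$ and using (19) completes the proof. ∎

## III. Asymptotic analysis

### A. Free energy landscape and long-time dynamics

In this section $h$ is constant, with $|h|\le L$, and we write $\Lambda$ for $\Lambda_t$.

Biroli observed that $m_t$ may lose all information at long times, because different noise histories enter different states. He suggested restarting from a configuration typical of the late dynamics [5]; see also the quasi-equilibrium states of Franz and Virasoro [15]. Such a configuration depends on the couplings in an unknown way, but Theorem 1 applies to it.

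Write $m_\tau(x)$ for the magnetisation at time $\tau$ when the start is $x$. We say that $x$ *lies in an $(\epsilon,T)$-TAP state* if there is $\tau\in[1/\epsilon,T]$ such that $m=m_\tau(x)$ and $q=|m|^2$ satisfy

$$\begin{gathered}|\nabla F(m)|\le\epsilon,\qquad(1-q)^2\xi''(q)\le1+\epsilon,\qquad|x\cdot m-q|\le\epsilon,\\ \Big|\Lambda(x)-\frac1{1-q}-\xi'(1)+\xi'(q)\Big|\le\epsilon.\end{gathered}\tag{20}$$

**Theorem 3.** *For every $\epsilon>0$ there are $T,S,N_0$, depending only on $\epsilon,\xi,L$, with the following property. Let $N\ge N_0$, $J\in\Omega_N$, $x_0\in\mathbb S$, and let $h$ be constant with $|h|\le L$. For all $t\in[0,\infty)$ outside a set of Lebesgue measure at most $S$, the configuration $x_t$ lies in an $(\epsilon,T)$-TAP state with thermal probability at least $1-\epsilon$.*

There is no upper bound on $t$, so times exponential in $N$ are included.

The last condition in (20) excludes the paramagnetic solution at low temperature. Suppose $\xi=\beta^2\xi_0\neq0$ and $h=0$. Then $\Lambda=O(\beta)$, whereas $\xi'(1)-\xi'(q)\ge\beta^2\xi_0'(1)(1-q)$. Hence $1-q=O(1/\beta)$.

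The proof has two steps. Small entropy production forces local equilibrium, an idea due to Cugliandolo, Dean and Kurchan [16] and developed for locally stationary distributions in [17]. Under local equilibrium the dynamical equations reduce to the static ones, by a computation which is essentially that of [5].

### B. Local equilibrium

Let $P_t$ be the semigroup of (3), $\mathcal L$ its generator, $\nu$ the Gibbs measure and $\mu_t$ the law of $x_t$. Put $j_t=N^{-1}\nabla_{\mathbb S}\log(d\mu_t/d\nu)$, and let $\|j_t\|$ be its norm in $L^2(\mu_t)$.

We use Wang's log-Harnack inequality [18]. On a closed connected manifold with $\mathrm{Ric}-\mathrm{Hess}\,\psi\ge-k$, $k>0$, the transition laws of $\Delta+\nabla\psi\cdot\nabla$ satisfy

$$\mathrm{Ent}\big(p_t(x,\cdot)\,|\,p_t(y,\cdot)\big)\le\frac{k\,d(x,y)^2}{2(1-e^{-2kt})}.$$

Take $\psi=N(H+h\cdot x)$, $k=\kappa N$ and $t=1/N$, which is time one for (3). Averaging over $y\sim\nu$ and using convexity of relative entropy gives $\mathrm{Ent}(\mu_1|\nu)\le\kappa N$. Since $\frac d{dt}\mathrm{Ent}(\mu_t|\nu)=-N\|j_t\|^2$, we conclude that

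$$\int_1^\infty\|j_t\|^2\,dt\le\kappa.\tag{21}$$

Call a scalar or vector function on $\mathbb S$ *tame* if it has an extension to $\mathbb R^N$ whose derivative of each order $k\ge0$ is bounded, as a multilinear map, in terms of $k,\xi,L,T$ only. Appendix B shows that $\mathcal L$ and $P_a$, for $a\le2T$, preserve tameness.

Regard $\lambda,C,Q,R$ as functions of the starting point $x$. The function $m_a(x)$ is tame, and the Markov property gives

$$\lambda(a)=P_a\Lambda,\qquad C(a+b,a)=P_a[x\cdot m_b(x)],\qquad R(a+b,a)=P_a[\operatorname{tr}_N(Dm_b\,\Pi_x)].$$

Since $\partial_aP_a=P_a\mathcal L$, these functions, $Q$, and all their time derivatives are tame.

For a tame tangent field $W$, the function $\mathcal DW=N^{-1}\operatorname{div}_{\mathbb S}W+(\nabla H+h)\cdot W$ is tame. Integration by parts gives $\int\mathcal DW\,d\mu_t=-\int j_t\cdot W\,d\mu_t$. Apply this to $gW$ with $g=\mathcal DW$. Since $\mathcal D(gW)=g^2+N^{-1}\nabla_{\mathbb S}g\cdot W$, we obtain

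$$\int(\mathcal DW)^2d\mu_t\le\kappa_T\big(\|j_t\|+1/N\big).\tag{22}$$

We use two kinds of fields. First, $W=\nabla_{\mathbb S}P_ag$ gives $\mathcal DW=\partial_aP_ag$. Second, the tame field $W_{a,b}=\Pi_xDm_a^{\mathsf T}m_b$ gives

$$\mathcal DW_{a,b}=\partial_aQ(a,b)+\operatorname{tr}_N\big(Dm_a\,\Pi_x\,Dm_b^{\mathsf T}\big).$$

The last term is symmetric in $a,b$, and equals $R(a,0)$ when $b=0$. Consequently each of

$$\frac{d\lambda(a)}{da},\quad\frac d{da}C(a+b,a),\quad\frac d{da}R(a+b,a),\quad(\partial_a-\partial_b)Q(a,b),\quad\partial_aQ(a,0)+R(a,0)\tag{23}$$

has the form $\mathcal DW$ with $W$ tame. Let $\mathcal E_T(x)$ be the sum of their squares, integrated over $(a,b)\in[0,T]^2$. By (22),

$$\int\mathcal E_T\,d\mu_t\le\kappa_T\big(\|j_t\|+1/N\big).\tag{24}$$

### C. Equilibrium dynamics

**Lemma 6.** *For every $\epsilon>0$ there is $n$ with the following property. If $N\ge n$, $J\in\Omega_N$, $|h|\le L$ and $\mathcal E_n(x)\le1/n$, then $x$ lies in an $(\epsilon,n)$-TAP state.*

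*Proof.* Otherwise choose a counterexample for each $n$. By tameness and Arzelà–Ascoli, along a subsequence $\lambda,C,Q,R$ converge locally uniformly with all time derivatives. Here $C$ and $R$ are taken on $\{t\ge s\}$.

All the quantities (23) vanish in the limit, and $C(u,0)=Q(u,0)$. Thus the limit has constant $\lambda$ and

$$C(a+u,a)=c(u),\qquad Q(a,b)=c(a+b),\qquad R(a+u,a)=\rho(u)=-c'(u),$$

with $c(0)=\rho(0)=1$.

We have $c(2a)=\lim|m_a|^2\in[0,1]$ and $c''(2a)=\lim|\dot m_a|^2\ge0$. So $c$ is bounded and convex, and it decreases to some $q_*\in[0,1)$. In particular $\rho\ge0$, $\int_0^\infty\rho=1-q_*$ and $\int_0^\infty c''=1$.

By Theorem 1 the limit satisfies (7) exactly, with $\Sigma(u)=\xi''(c(u))\rho(u)$. Taking Laplace transforms gives, for $\omega>0$,

$$1/\hat\rho(\omega)=\omega+\lambda-\hat\Sigma(\omega).$$

Letting $\omega\downarrow0$ yields

$$\lambda=\frac1{1-q_*}+\xi'(1)-\xi'(q_*).\tag{25}$$

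Since $\Sigma\ge\xi''(q_*)\rho$, we also have

$$\frac1{\hat\rho(\omega)}-\frac1{\hat\rho(0)}\ge\xi''(q_*)\big(\hat\rho(0)-\hat\rho(\omega)\big).$$

Divide by $\hat\rho(0)-\hat\rho(\omega)>0$ and let $\omega\downarrow0$. This gives

$$(1-q_*)^2\xi''(q_*)\le1.\tag{26}$$

It remains to treat (5). Below, $o(1)$ denotes a quantity that vanishes in norm when first $n\to\infty$ and then $\tau\to\infty$.

In $M_\tau$, the limiting coefficient of $m_{\tau-u}$ is $[\xi''(c(u))-\xi''(c(2\tau-u))]\rho(u)$. It is dominated by the integrable function $\xi''(1)\rho(u)$. Moreover,

$$\lim_n|m_\tau-m_{\tau-u}|^2=c(2\tau)+c(2\tau-2u)-2c(2\tau-u),$$

which tends to zero as $\tau\to\infty$ for fixed $u$. Dominated convergence gives

$$M_\tau=\big[\xi'(1)-\xi'(q_*)-(1-q_*)\xi''(q_*)\big]m_\tau+o(1).$$

Both $|m_\tau|^2$ and $x\cdot m_\tau$ equal $q_*+o(1)$. Substituting in (5), and using (25) and (2), we find

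$$\dot m_\tau=\nabla F(m_\tau)+o(1).$$

Since $c''$ is integrable, there are arbitrarily large $\tau$ for which $\lim_n|\dot m_\tau|^2=c''(2\tau)$ is arbitrarily small. Recall also that $\Lambda(x)=\lambda(0)$. By (25) and (26), some fixed $\tau\ge1/\epsilon$ therefore satisfies all of (20) for all large $n$ in the subsequence. This contradicts the choice of the counterexamples. ∎

*Proof of Theorem 3.* Take $T=n$ from Lemma 6. By (24) and Markov's inequality, the probability that $x_t$ does not lie in an $(\epsilon,T)$-TAP state is at most $n\kappa_n(\|j_t\|+1/N)$. For large $N$ this is at most $\epsilon$ unless $\|j_t\|>\epsilon/(2n\kappa_n)$. By (21), those times together with $[0,1]$ have measure at most $S=1+\kappa(2n\kappa_n/\epsilon)^2$. ∎

## IV. Conclusion

For Gaussian spherical mixtures, the dynamical TAP equations hold in a typical sample for every initial condition, up to a small multiple of $\log N$. Any correlation between the preparation and the couplings enters through the single term $\nabla H(m_t)$. In a constant field, restarting the equations shows that approximate static TAP states describe the dynamics at most times, on every time scale.

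We have not shown that $\log N$ is the largest time scale on which (5)–(8) hold uniformly. Theorem 3 also does not identify which TAP states are visited, nor exclude saddles with a few unstable directions. In particular, it does not address the selection of the threshold states discussed in [5].

## Appendix A: Initial conditions and fields

Let $0<\epsilon\le1$. Divide $[0,T]$ into $\lceil T\epsilon^{-1/2}\rceil$ equal steps with endpoints $t_k$. We record $\epsilon$-approximations of $x_0$ and of each $h_{t_k}$, and call the latter $g_k$.

For $x_0$, $g_0$ and $g_1$ together, $(\kappa/\epsilon)^{3N}$ choices suffice. The second differences of $h$ are at most $L\epsilon$. Hence $h_{t_{k+1}}$ lies within $(L+3)\epsilon$ of $2g_k-g_{k-1}$, and $(2L+7)^N$ choices suffice for $g_{k+1}$. There are at most $\exp(\kappa NT\epsilon^{-1/2})$ records.

By linear interpolation, two parameters with the same record are within $\kappa\epsilon$ of each other. Choose one parameter for each record that occurs, and take $\epsilon=4^{-k}/\kappa$. This gives the nets used in Lemma 2.

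## Appendix B: Regularity of the dynamics

*Proof of Lemma 3(a).* The drift $b_t(y)$ is smooth in $y$ and affine in $(J,h_t)$. We have $|\pi|\le3$, and every derivative of $\pi$ is bounded independently of $N$. Since $\|u\|\le|u|$, each derivative of $b_t$ in $(y,J,h)$ is also bounded independently of $N$ on the stated domain.

Differentiate (9) $k$ times along unit directions. The $k$-th derivative of $y$ solves a linear integral equation with coefficient $Db_r(y_r)$. Its source is bounded by a polynomial in $T$ and the norms of the lower derivatives. Induction and Gronwall's lemma give the bound $e^{\kappa_kT}$. The same argument applies to the equation for $U$. The chain rule gives the bounds for $z$ and $Z$. ∎

*Proof of Lemma 3(b).* On $\mathbb S$, equation (3) coincides with

$$dx_t=\big(b_t(x_t)+\pi(x_t)/N\big)\,dt+\sqrt{2/N}\,\big(\mathbf 1-\pi(x_t)\pi(x_t)^{\mathsf T}\big)dB_t.\tag{27}$$

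The difference $x_t-y_t$ has drift at most $\kappa|x_t-y_t|+1/N$. Its martingale part has total quadratic variation $2t/N$. Itô's formula and Gronwall's lemma give $\langle|x_t-y_t|^2\rangle\le K/N$.

For a fixed unit vector $e$, the process $X(t,s)e$ has drift $(Db_t(x_t)+\mathbf 1/N)Xe$. Its quadratic variation grows at rate at most $8|Xe|^2/N$. Thus $\langle|Xe|^2\rangle\le K$. The drift of $(X-U)e$ is

$$Db_t(x_t)(X-U)e+\big(Db_t(x_t)-Db_t(y_t)\big)Ue+Xe/N.$$

The same argument gives $\langle|(X-U)e|^2\rangle\le K/N$, which we sum over an orthonormal basis. Finally $\pi(x_t)=x_t$ and $D\pi(x_t)=\mathbf 1$, so $|z_t-x_t|+\|Z-U\|_{\rm op}\le K|x_t-y_t|$. ∎

*Preservation of tameness.* Use (27) to extend the dynamics to $\mathbb R^N$. All derivatives of its drift are bounded independently of $N$. The derivatives of positive order of its diffusion matrix are bounded in Hilbert–Schmidt norm, also independently of $N$.

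Along fixed unit directions, the $k$-th derivative of $x_a$ in the starting point therefore solves a linear stochastic equation with bounded coefficients. Its sources are bounded by products of lower derivatives. Itô's formula, Hölder's inequality and Gronwall's lemma bound all its moments independently of $N$, by induction on $k$. The chain rule then shows that $P_a$ preserves tameness.

The generator of (27) is

$$\mathcal Lg=(b+\pi/N)\cdot\nabla g+\operatorname{tr}_N\big((\mathbf 1-\pi\pi^{\mathsf T})^2\nabla^2g\big).$$

It preserves tameness because $|\operatorname{tr}_NA|\le\|A\|_{\rm op}$. Vector functions are treated by testing against a unit vector.
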